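# A short proof of the weak convergence of Iiduka's unicast decentralized algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka's unicast algorithm solves a variational inequality on a ring of users, each of whom holds a strictly monotone, hemicontinuous operator and a bounded closed convex set in a real Hilbert space. We give a short proof of his theorem that, when the problem has a solution, the weighted means of every user's iterates converge weakly to it. The step sizes need only be positive, tend to zero, and have infinite sum. One application of the Cauchy–Schwarz inequality shows that the users' means agree asymptotically, and one test point identifies their limit.

*2020 Mathematics Subject Classification.* 47J25, 47J20, 65K15.

*Key words and phrases.* Variational inequality, strictly monotone operator, resolvent, ergodic convergence, decentralized algorithm.

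## 1. Introduction

Consider a network whose users, indexed by $I:=\{1,\dots,K\}$, share a limited resource. An allocation is a point of a real Hilbert space $H$. User $i$ accepts the allocations in a closed convex set $C^{(i)}$ and ranks them by a concave, differentiable utility function $\mathcal U^{(i)}$. With $A^{(i)}:=-\nabla\mathcal U^{(i)}$, maximizing the total utility over the allocations acceptable to everyone is an instance of the following problem.

**Problem 1.1** (Variational inequality problem). Put $C:=\bigcap_{i\in I}C^{(i)}$ and $A:=\sum_{i\in I}A^{(i)}$. Find $x^*\in C$ such that
$$\langle y-x^*,A(x^*)\rangle\ge0\quad\text{for all }y\in C.$$

The use of weighted means of iterates for monotone problems goes back to Bruck [4], Brézis and Lions [3], and Passty [10]. Passty's theorem treats cyclic products of resolvents, but it requires square-summable step sizes and maximal monotonicity of the sum. Here that sum is $\sum_i(A^{(i)}+N_{C^{(i)}})$, where $N$ denotes the normal cone, and it already fails to be maximal for two externally tangent discs in the plane. The randomized methods in [1, 8] handle intersections of sets under regularity conditions on those sets.

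Iiduka proposed a broadcast algorithm [6] and a unicast algorithm [7] for Problem 1.1. In the latter, a single point travels around a ring and each user applies its own resolvent to it. For strictly monotone, hemicontinuous operators and bounded sets, [7, Theorem 3.6] establishes weak convergence of the means with neither square summability nor a regularity condition. The proof in [7] is the only earlier proof of this theorem that we know of.

This paper gives a simpler one. We start, as Iiduka does, by summing the standard resolvent inequality. The resulting estimate is essentially [7, Lemma 3.7 (ii)], and we derive it in one computation for all users. We then replace both remaining parts of his argument.

- **Agreement of the means.** In [7, Lemma 3.8], this is obtained from Jensen's inequality, a splitting of the weighted displacements at two thresholds, and monotonicity of the step sizes, with one link of the ring treated separately. We apply the Cauchy–Schwarz inequality once. This covers all pairs of users, gives an explicit bound, and makes monotonicity of the step sizes unnecessary.
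- **Identification of the limit.** In [7, Lemma 3.9 and proof of Theorem 3.6], this rests on Minty's lemma and a separate uniqueness result. We evaluate the estimate at the midpoint of a cluster point and a solution. Testing along a segment is Minty's idea [9]. Under strict monotonicity one point of the segment is enough, so no continuity argument is needed, and uniqueness follows as a by-product.

Section 2 lists the standard facts we use. Section 3 states and proves the theorem, and the whole proof is in Subsection 3.3. Section 4 returns to resource allocation, and Section 5 is a summary.

## 2. Mathematical preliminaries

### 2.1. Monotone Operators and Weak Convergence

An operator $B\colon H\to H$ is *monotone* if $\langle x-y,B(x)-B(y)\rangle\ge0$ for all $x,y\in H$. It is *strictly monotone* if this inequality is strict whenever $x\ne y$. It is *hemicontinuous* if its restriction to each line segment is continuous into the weak topology.

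Closed convex subsets of $H$ are weakly closed. A bounded sequence in $H$ converges weakly to $x$ provided that each of its weakly convergent subsequences has limit $x$.

### 2.2. Metric Projections and Resolvents

Let $D\subset H$ be a nonempty closed convex set, and let $P_D$ be the nearest-point map onto $D$. By [11, Lemma 3.1.3],
$$x=P_D(v)\iff x\in D\ \text{ and }\ \langle v-x,y-x\rangle\le0\ \text{ for all }y\in D. \tag{2.1}$$

If $B\colon H\to H$ is monotone and hemicontinuous, $\alpha>0$, and $u\in H$, then the equation $x=P_D(u-\alpha B(x))$ has exactly one solution [2, Corollary 1], [5, Lemmas 2.12 and 2.15]. As in [7], this fact serves only to make the algorithm well defined.

## 3. The unicast algorithm and its convergence

### 3.1. Model and Assumptions

**Assumption 3.1.**

- (A1) Every $A^{(i)}\colon H\to H$ is strictly monotone and hemicontinuous.
- (A2) Every $C^{(i)}\subset H$ is bounded, closed, and convex.
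- (A3) Problem 1.1 has a solution. In particular, $C\neq\emptyset$.
- (A4) The step sizes $(\alpha_n)_{n\ge0}$ satisfy $\alpha_n>0$, $\alpha_n\to0$, and $s_n:=\sum_{k=1}^n\alpha_k\to\infty$.

These are the hypotheses of [7], except that we omit the requirement $\alpha_{n+1}\le\alpha_n\le1$. The ring topology assumed there is built into the algorithm below.

### 3.2. Algorithm and Convergence Theorem

The following is [7, Algorithm 3.5], with the updates that use the same $\alpha_k$ grouped into one round.

**Algorithm 3.2** (Unicast decentralized algorithm [7]).

*Step 0.* User 1 picks $x_0\in H$ and solves $x_0^{(1)}=P_{C^{(1)}}\big(x_0-\alpha_0A^{(1)}(x_0^{(1)})\big)$.

*Step 1.* In round $k=1,2,\dots$, points are produced along the path
$$x_{k-1}^{(1)}\to x_k^{(2)}\to x_k^{(3)}\to\cdots\to x_k^{(K)}\to x_k^{(1)}. \tag{3.1}$$
Write $u_k^{(i)}$ for the predecessor of $x_k^{(i)}$ on this path. User $i$ receives $u_k^{(i)}$ and solves
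$$x_k^{(i)}=P_{C^{(i)}}\Big(u_k^{(i)}-\alpha_kA^{(i)}\big(x_k^{(i)}\big)\Big). \tag{3.2}$$

*Step 2.* After $n\ge1$ rounds, the output of user $i$ is
$$z_n^{(i)}:=\frac1{s_n}\sum_{k=1}^n\alpha_kx_k^{(i)}.$$

**Theorem 3.3.** *Under Assumption 3.1, Problem 1.1 has exactly one solution, and for every $i\in I$ the sequence $(z_n^{(i)})_{n\ge1}$ of Algorithm 3.2 converges weakly to it.*

### 3.3. A Lemma and the Proof of Theorem 3.3

By convexity, $z_n^{(i)}\in C^{(i)}$, so the means are bounded. Put
$$D_n:=\sum_{k=1}^n\sum_{i\in I}\big\|x_k^{(i)}-u_k^{(i)}\big\|^2.$$

**Lemma 3.4.** *Under Assumption 3.1, the following hold.*

(i) *For all $y\in C$ and $n\ge1$,*
$$0\le\frac{D_n}{s_n}\le\frac{\|x_0^{(1)}-y\|^2}{s_n}+2\sum_{i\in I}\big\langle y-z_n^{(i)},A^{(i)}(y)\big\rangle. \tag{3.3}$$

(ii) *For all $i,j\in I$, $\|z_n^{(i)}-z_n^{(j)}\|\to0$.*

*Proof.* (i) Write $x=x_k^{(i)}$ and $u=u_k^{(i)}$. By (2.1), (3.2), and the monotonicity of $A^{(i)}$,
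$$
\begin{aligned}
\|x-u\|^2+\|x-y\|^2-\|u-y\|^2&=2\langle u-x,y-x\rangle\\
&\le2\alpha_k\langle y-x,A^{(i)}(x)\rangle\le2\alpha_k\langle y-x,A^{(i)}(y)\rangle.
\end{aligned}
$$
Sum over $i\in I$ and $1\le k\le n$. Along the paths (3.1), the differences $\|x-y\|^2-\|u-y\|^2$ telescope to $\|x_n^{(1)}-y\|^2-\|x_0^{(1)}-y\|^2$. Dropping $\|x_n^{(1)}-y\|^2$ and dividing by $s_n$ gives (3.3).

(ii) For a fixed $y\in C$, the right side of (3.3) is bounded in $n$. Hence $D_n\le Ms_n$ for some constant $M$. The distance between $x_k^{(i)}$ and $x_k^{(j)}$ is at most the length $\sum_{l\in I}\|x_k^{(l)}-u_k^{(l)}\|$ of the path (3.1). The Cauchy–Schwarz inequality therefore gives
$$
\big\|z_n^{(i)}-z_n^{(j)}\big\|^2
\le\Big(\frac1{s_n}\sum_{k=1}^n\sum_{l\in I}\alpha_k\big\|x_k^{(l)}-u_k^{(l)}\big\|\Big)^2
\le\frac{KD_n}{s_n^2}\sum_{k=1}^n\alpha_k^2
\le KM\,\frac{\sum_{k=1}^n\alpha_k^2}{\sum_{k=1}^n\alpha_k}. \tag{3.4}
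$$
The last quotient is a weighted mean of the null sequence $(\alpha_k)$, with total weight $s_n\to\infty$, so it tends to $0$. □

*Proof of Theorem 3.3.* Let $x^*$ be any solution of Problem 1.1. Fix $i\in I$, and let $z$ be the weak limit of a subsequence of $(z_n^{(i)})$. By Lemma 3.4 (ii), every $(z_n^{(j)})$ converges weakly to $z$ along the same indices. Each $C^{(j)}$ is weakly closed, so $z\in C$.

Take $y:=(z+x^*)/2\in C$, for which $y-z=x^*-y$. Passing to the limit in (3.3) along the subsequence gives
$$\langle x^*-y,A(y)\rangle\ge0.$$
Since $x^*$ is a solution, we also have $\langle y-x^*,A(x^*)\rangle\ge0$. Adding the two inequalities yields
$$\langle y-x^*,A(y)-A(x^*)\rangle\le0.$$
As $A$ is strictly monotone, $y=x^*$, that is, $z=x^*$.

Thus the bounded sequence $(z_n^{(i)})$ converges weakly to $x^*$. The solution $x^*$ was arbitrary and weak limits are unique, so there is only one solution. □

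**Remark 3.5.** Inequality (3.4) also measures how quickly the users reach agreement. For example, $\alpha_n=(n+1)^{-1/2}$ gives $\|z_n^{(i)}-z_n^{(j)}\|^2=O(n^{-1/2}\log n)$.

**Remark 3.6.** Under Assumption 3.1, the same proof applies to the broadcast algorithm of [6]. That algorithm uses (3.2) with $u_k^{(i)}:=x_{k-1}$ for all $i$, where $x_k:=K^{-1}\sum_ix_k^{(i)}$ for $k\ge1$. Since $\sum_i\|x_k^{(i)}-y\|^2\ge K\|x_k-y\|^2$, telescoping gives (3.3) with $K\|x_0-y\|^2$ in place of $\|x_0^{(1)}-y\|^2$. The bound $\|x_k^{(i)}-x_k^{(j)}\|\le\sum_l\|x_k^{(l)}-u_k^{(l)}\|$ still holds, and the rest is unchanged.

## 4. Application to resource allocation

We recover [7, Corollary 4.3] for the larger class of step sizes in (A4).

**Corollary 4.1.** *Assume (A2), (A4), and $C\ne\emptyset$. Let each $\mathcal U^{(i)}\colon H\to\mathbb R$ be strictly concave and continuously Fréchet differentiable, and run Algorithm 3.2 with $A^{(i)}:=-\nabla\mathcal U^{(i)}$, so that for $k\geq1$*
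$$x_k^{(i)}=\operatorname*{argmax}_{x\in C^{(i)}}\Big[\mathcal U^{(i)}(x)-\frac1{2\alpha_k}\big\|x-u_k^{(i)}\big\|^2\Big].$$
*Then every $(z_n^{(i)})_{n\ge1}$ converges weakly to the unique maximizer of $\sum_{j\in I}\mathcal U^{(j)}$ over $C$.*

*Proof.* The operators $A^{(i)}$ are strictly monotone and continuous, so (A1) holds. By (2.1), equation (3.2) is the first-order optimality condition for the displayed maximization. Likewise, the solutions of Problem 1.1 are exactly the maximizers of the total utility over $C$. A maximizer exists because $C$ is weakly compact and a continuous concave function is weakly upper semicontinuous. Hence (A3) holds, and Theorem 3.3 applies. □

## 5. Conclusion

Iiduka's theorem follows from using the estimate (3.3) twice. At an arbitrary feasible point it bounds the total squared displacement, and the Cauchy–Schwarz inequality then forces the users' means together. At the midpoint of a weak cluster point and a solution it shows that the two coincide. The argument proves the full statement of [7, Theorem 3.6] and does not need the step sizes to be nonincreasing.
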